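# Guaranteed *a posteriori* bounds for eigenvalue sums and density matrices: gap-free estimates and sharp constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conforming approximations of a positive self-adjoint operator with compact resolvent. Cancès, Dusson, Maday, Stamm, and Vohralík bounded the error in a sum of eigenvalues, and in the associated density matrix, for clusters separated from the rest of the spectrum. For the eigenvalue sum, we replace separation by the resolution condition $\kappa^2\mu_M<1$, where $\kappa$ is the Aubin–Nitsche constant of the discrete space and $\mu_M$ is the largest approximate eigenvalue of the cluster. The bound uses the residuals of the cluster and of a window above it, and the threshold $1$ cannot be raised. Under a similar condition, we obtain a gap-free upper bound for density matrices with Lipschitz occupation functions of bounded support. Conversely, on every discrete space, the squared cluster residual is at most $1+\kappa^2\mu_M$ times the squared energy error of the density matrix. This constant is sharp, and it removes the exploding factor from the earlier efficiency estimate. For separated clusters, we improve the earlier prefactors to ones that are optimal on sufficiently fine spaces. We make the estimates computable for finite elements and planewaves.

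## 1 Introduction

Many computations require a large number of eigenvalues of an elliptic operator, together with the space spanned by the eigenvectors. Certifying them is difficult, because the distance between neighboring eigenvalues can be smaller than the discretization error.

Let $\lambda_i$ be the eigenvalues of an operator $A$, let $\mu_i$ be their Galerkin approximations, and let $\rho_i$ be the dual norms of the residuals. For a cluster $m\le i\le M$ with exact and approximate projectors $\gamma$ and $\gamma_h$, set
$$
\mathcal E_\lambda:=\sum_{i=m}^M(\mu_i-\lambda_i),\qquad \mathcal E_\gamma:=\|A^{1/2}(\gamma-\gamma_h)\|_2,\qquad \rho^2:=\sum_{i=m}^M\rho_i^2,\qquad \varepsilon:=\kappa^2\mu_M .
$$
Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm and $\kappa$ is the Aubin–Nitsche constant of Definition 2.1. The main result of Cancès *et al.* [3, Theorems 5.3 and 5.6] assumes that the cluster is separated, and in particular that $\mu_M<\lambda_{M+1}$. In its sharper form (Case II), it rests on the bound
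$$
\mathcal E_\lambda\le \mathcal E_\gamma^2\le(1+4\varepsilon c_h^2)\rho^2, \tag{1.1}
$$
where $c_h$ is the inverse of a relative gap. The converse estimate contains the factor $\max\{(\mu_M/\lambda_1-1)^2,1\}$ and needs a non-orthogonality assumption. Robustness with respect to the cluster index is observed numerically in [3, Section 6.1.1] and left unproved.

Related estimates for separated clusters are due to Ovtchinnikov [17], Grubišić and Ovall [7], Giani *et al.* [5], and Liu and Vejchodský [15]. See also [6], and [1] for an application of [3] to Kohn–Sham models. The Lehmann–Goerisch method [10, 14] gives accurate enclosures once a suitable lower bound for a higher eigenvalue is known. The bound $\lambda_i\ge\mu_i/(1+\kappa^2\mu_i)$ of [11, 12, 13] needs no separation, but it does not improve when the residuals are small. For matrices, Nakatsukasa [16] and Haas and Nakatsukasa [8] used the residuals of neighboring Ritz pairs to weaken the influence of small gaps. We use this idea too. Their estimates involve strong residuals and the spectrum of a complementary block.

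This article contains three improvements of [3]. First, no gap is needed for the eigenvalue sum. If $q:=\sqrt\varepsilon<1$, then, with $\mu_0:=-\infty$,
$$
(1-q)\sum_{\substack{i\le M\\ \mu_i\ge\mu_{m-1}+q\mu_M}}\rho_i^2\;\le\;\mathcal E_\lambda\;\le\;\frac1{1-q}\sum_{\substack{i\ge m\\ (1-q)\mu_i<\mu_M}}\rho_i^2 . \tag{1.2}
$$
The cluster may even cut through a multiple eigenvalue. For linear elements with $n$ unknowns on quasi-uniform meshes of a convex domain, the assumption of [3] fails for every $M\ge Cn^{2/3}\log n$. In contrast, (1.2) with $m=1$ is asymptotically exact throughout the range $1\ll M\ll n$ (Proposition 5.2). A spectral projector is not stable without a gap. We therefore prove the gap-free upper bound for density matrices $f(A)$, with $f$ Lipschitz and vanishing above a level $\Lambda\le1/(8\kappa^2)$ (Theorem 4.7).

Second, with no gap, non-orthogonality, or smallness assumption,
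$$
\rho^2\le(1+\varepsilon)\,\mathcal E_\gamma^2 . \tag{1.3}
$$
For the Laplacian and finite elements of fixed degree on quasi-uniform meshes, the factor can be replaced by one constant valid for all clusters of the discrete spectrum (Theorem 5.1).

Third, under the separation assumption of [3], (1.1) improves to
$$
\mathcal E_\lambda\le(1+\varepsilon c_h)\rho^2,\qquad \mathcal E_\gamma^2\le(1+\varepsilon c_h+2\varepsilon c_h^2)\rho^2 . \tag{1.4}
$$
For $\varepsilon=0.025$ and $c_h=100$, the eigenvalue prefactor drops from $1001$ to $3.5$. The constant in (1.3) is optimal, and so are those in (1.4) when $\varepsilon<1-1/c_h$.

| Assumption | Results |
|---|---|
| None | Lower bounds (Theorems 4.3 and 4.6) |
| Resolution, no gap | Upper bounds for eigenvalue sums and for $f(A)$ (Theorems 4.1 and 4.7) |
| Gap (Assumption 2.2) | Upper bounds for separated clusters (Theorems 4.5 and 4.8) |

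Section 2 fixes the setting and Section 3 studies the residuals. The error equivalences and their sharpness are proved in Section 4. Section 5 treats finite elements and planewaves, Section 6 concludes, and the Appendix proves two matrix inequalities.

## 2 Setting

### 2.1 The eigenvalue problem and its discretization

Let $\mathcal H$ be a real separable Hilbert space, possibly of finite dimension, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $A$ be self-adjoint and positive definite, with compact resolvent. On $V:=\operatorname{Dom}(A^{1/2})$ we use the inner product $a(u,v):=(A^{1/2}u,A^{1/2}v)$ and its norm $\|\cdot\|_a$. We fix an orthonormal basis $(u_k)$ of $\mathcal H$ with $Au_k=\lambda_ku_k$ and $0<\lambda_1\le\lambda_2\le\cdots$.

Let $V_h\subsetneq V$ have dimension $n$. We fix an $\mathcal H$-orthonormal basis $(e_i)$ of $V_h$ such that
$$
a(e_i,v_h)=\mu_i(e_i,v_h)\quad\forall v_h\in V_h,\qquad \mu_1\le\dots\le\mu_n .
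$$
We write
$$
\tau_k:=1/\lambda_k,\qquad t_i:=1/\mu_i,\qquad t_{n+1}:=0,\qquad\mu_0:=-\infty .
$$
The $a$-orthogonal projector onto $V_h$ is $P_h$. The $\mathcal H$-orthogonal projector onto $\operatorname{span}\{e_1,\dots,e_N\}$ is $\Pi_N$, and $Q_N:=1-\Pi_N$.

**Definition 2.1 (Aubin–Nitsche constant).** Throughout, $\kappa>0$ is any number such that
$$
\|v\|\le\kappa\|v\|_a\qquad\text{for all }v\in V\text{ with }P_hv=0. \tag{2.1}
$$

The value $\lambda_1^{-1/2}$ is always admissible, and an admissible value remains so when $V_h$ is enlarged. Computable values are given in Section 5.

### 2.2 Clusters and density matrices

Fix $1\le m\le M\le n$ and let $I:=\{m,\dots,M\}$. Let $f_k,f_{ih}\in[0,1]$ be occupation numbers, finitely many of them nonzero. With $(w\otimes w)v:=(v,w)w$, set
$$
\gamma:=\sum_kf_k\,u_k\otimes u_k,\qquad\gamma_h:=\sum_if_{ih}\,e_i\otimes e_i .
$$
In the *projector case*, both sequences are the indicator function of $I$. The quantities $\mathcal E_\lambda$, $\mathcal E_\gamma$, and $\varepsilon$ are defined as in the introduction. Since $\gamma-\gamma_h$ is self-adjoint,
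$$
\mathcal E_\gamma^2=\sum_k\lambda_k\|(f_k-\gamma_h)u_k\|^2. \tag{2.2}
$$

The following assumption from [3] is used only where stated.

**Assumption 2.2 (Continuous–discrete gap).** There is $\underline\lambda$ with $\mu_M<\underline\lambda\le\lambda_{M+1}$ and, if $m>1$, there is $\overline\lambda$ with $\lambda_{m-1}\le\overline\lambda<\mu_m$.

In that case we set, for $i\in I$,
$$
c_i:=\max\Big\{\frac{\overline\lambda}{\mu_i-\overline\lambda},\frac{\underline\lambda}{\underline\lambda-\mu_i}\Big\},\qquad g_i:=\min\{\mu_i-\overline\lambda,\ \underline\lambda-\mu_i\},\qquad c_h:=\max_{i\in I}c_i .
$$
The entries containing $\overline\lambda$ are omitted if $m=1$.

## 3 Residuals and the defect operator

### 3.1 Residuals and their dual norms

Define $r_i\in V$ by $a(r_i,v)=\mu_i(e_i,v)-a(e_i,v)$ for all $v\in V$. Then $P_hr_i=0$. We set
$$
\rho_i:=\|r_i\|_a,\qquad\rho^2:=\sum_if_{ih}^2\rho_i^2,\qquad R_\Lambda^2:=\sum_{\mu_i\le4\Lambda}\rho_i^2\quad(\Lambda>0).
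$$
In the projector case, $\rho$ is the norm of the cluster residual [3, Lemma 3.8]. We shall work with three operators on $\mathcal H$:
$$
T:=A^{-1},\qquad T_h:=P_hT=\sum_{i=1}^nt_i\,e_i\otimes e_i,\qquad D:=T-T_h .
$$
Compressions of $D$ underlie the approximation defects of [7].

**Lemma 3.1 (Defect operator).** *Condition (2.1) is equivalent to $0\le D\le\kappa^2$. Moreover,*
$$
\|Df\|_a^2=(Df,f),\qquad r_i=\mu_iDe_i,\qquad (De_i,e_i)=t_i^2\rho_i^2,\qquad t_i\le\tau_i\le t_i+\kappa^2 . \tag{3.1}
$$
*If $0\le N\le n$ and $\tau_k>t_{N+1}$, then*
$$
\|Q_Nu_k\|\le\frac{\kappa\,\|D^{1/2}u_k\|}{\tau_k-t_{N+1}} . \tag{3.2}
$$

*Proof.* Since $Df=(1-P_h)Tf$, we have $(Df,f)=a(Df,Tf)=\|Df\|_a^2$. Under (2.1), this is at most $\kappa\|Df\|_a\|f\|$, so $0\le D\le\kappa^2$. Conversely, if $D\le\kappa^2$ and $P_hv=0$, then $\|v\|^2=a(Dv,v)\le\kappa\|v\|\|v\|_a$.

Next, $r_i=\mu_iTe_i-e_i=\mu_iDe_i$, which gives the third identity. The eigenvalue inequalities follow from the min–max principle. Finally, (3.2) follows from $(\tau_k-T_h)Q_Nu_k=Q_NDu_k$. ∎

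**Lemma 3.2 (Residual expansion).** *Let $\alpha_{ik}:=a(r_i,u_k)^2=(\mu_i-\lambda_k)^2(e_i,u_k)^2$ and*
$$
\beta(\Lambda)^2:=\sum_{\lambda_k\le\Lambda}\|u_k-P_hu_k\|_a^2=\sum_{\lambda_k\le\Lambda}\lambda_k^2\|D^{1/2}u_k\|^2 .
$$
*Then*
$$
\sum_k\frac{\alpha_{ik}}{\lambda_k}=\rho_i^2,\qquad\sum_k\frac{\alpha_{ik}}{\lambda_k^2}\le\kappa^2\rho_i^2,\qquad\sum_{\lambda_k\le\Lambda}\alpha_{ik}\le\beta(\Lambda)^2\rho_i^2 . \tag{3.3}
$$

*Proof.* The two expressions for $\beta$ agree because $u_k-P_hu_k=\lambda_kDu_k$. The first two sums in (3.3) equal $\|r_i\|_a^2$ and $\|r_i\|^2$, and (2.1) applies to $r_i$. For the third, use $a(r_i,u_k)=a(r_i,u_k-P_hu_k)$. ∎

The quantity $\beta$ involves exact eigenvectors, but it can be bounded by residuals without any gap.

**Lemma 3.3 (Projection errors of the exact eigenvectors).** *If $\kappa^2\Lambda\le1/8$, then*
$$
\beta(\Lambda)^2\le2R_\Lambda^2,\qquad\beta(2\Lambda)^2\le\tfrac{25}4R_\Lambda^2 .
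$$

*Proof.* Let $K$ be the number of $\mu_i\le4\Lambda$, so that $t_{K+1}<1/(4\Lambda)$. Let $\ell\in\{\Lambda,2\Lambda\}$ and $\vartheta:=\kappa^2/(1/\ell-1/(4\Lambda))$. For $\lambda_k\le\ell$, (3.2) gives $\|D^{1/2}Q_Ku_k\|\le\vartheta\|D^{1/2}u_k\|$. Hence
$$
(1-\vartheta)\|D^{1/2}u_k\|\le\|D^{1/2}\Pi_Ku_k\|.
$$
Put $B:=D^{1/2}\sum_{i\le K}\mu_ie_i\otimes e_i$ and $A_\ell:=\sum_{\lambda_k\le\ell}\lambda_ku_k\otimes u_k$. Then $\|B\|_2=R_\Lambda$ and $BT_h=D^{1/2}\Pi_K$. Thus $\lambda_kD^{1/2}\Pi_Ku_k=B(1-DA_\ell)u_k$ for $\lambda_k\le\ell$. Summing squares, we obtain
$$
(1-\vartheta)\beta(\ell)\le\|B(1-DA_\ell)\|_2\le(1+\kappa^2\ell)R_\Lambda .
$$
For $\ell=\Lambda$ we have $\vartheta\le1/6$ and $\kappa^2\ell\le1/8$. For $\ell=2\Lambda$ we have $\vartheta\le1/2$ and $\kappa^2\ell\le1/4$. ∎

### 3.2 Two matrix inequalities

The next lemma, proved in the Appendix, compares partial sums of eigenvalue shifts with the diagonal of a positive perturbation.

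**Lemma 3.4 (Sums of eigenvalue shifts).** *Let $G$ be a positive semidefinite $N\times N$ matrix, $X=\operatorname{diag}(x_1,\dots,x_N)$, and $1\le m\le N$.*

*(a) Let $x_1\ge\dots\ge x_N$, and let $\nu_j(s)$ be the $j$-th largest eigenvalue of $X+sG$. If $(w_j)_{j=m}^N$ and $(\omega_j)_{j=m}^N$ are nonnegative and nondecreasing, then*
$$
\sum_{j=m}^N\omega_j\big(\nu_j(w_j)-x_j\big)\le\sum_{j=m}^N\omega_jw_jG_{jj}.
$$

*(b) Let $x_1\le\dots\le x_N$, $x_0:=-\infty$, and $G\le s$. If $y_j$ is the $j$-th smallest eigenvalue of $X-G$, then*
$$
\sum_{j=m}^N(x_j-y_j)\ge\sum_{i:\,x_i>x_{m-1}}\frac{G_{ii}}{1+s/(x_i-x_{m-1})}.
$$

## 4 Error equivalences

### 4.1 Eigenvalue error equivalence

In the main upper bound, the residuals with indices in $(M,N]$ are added to the estimator. Those with indices in $(N,K]$ enter only the prefactors.

**Theorem 4.1 (Gap-free upper bound for the sum of eigenvalues).** *Let $M\le N\le K\le n$ with $t_{N+1}<t_M$. For $j\in I$, set*
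$$
\theta_j:=\frac1{t_j-t_{K+1}}\Big(\kappa^2+\sum_{l=N+1}^K\frac{t_l-t_{K+1}}{t_j-t_l}\,t_l^2\rho_l^2\Big). \tag{4.1}
$$
*If $\theta_M<1$, then*
$$
0\le\mathcal E_\lambda\le\sum_{i=m}^M\frac{\rho_i^2}{1-\theta_i}+\frac1{1-\theta_M}\sum_{i=M+1}^N\frac{\mu_M^2}{\mu_i^2}\rho_i^2 . \tag{4.2}
$$
*Such $N$ and $K$ exist whenever $\varepsilon<1$.*

*Proof.* The numbers $\theta_j$ are positive and nondecreasing in $j$. Fix $j\in I$ and put $w_j:=1/(1-\theta_j)$. The operator $B:=(t_j-T_h)|_{\operatorname{Ran}Q_N}$ is positive definite. Comparing eigenvalues on the eigenspaces of $T_h$ gives
$$
B^{-1}Q_N\le\frac1{t_j-t_{K+1}}\Big(1+\sum_{l=N+1}^K\frac{t_l-t_{K+1}}{t_j-t_l}\,e_l\otimes e_l\Big).
$$
By Lemma 3.1,
$$
\|D^{1/2}B^{-1/2}Q_N\|^2=\|D^{1/2}B^{-1}Q_ND^{1/2}\|\le\theta_j .
$$
Equivalently, $(Dv_2,v_2)\le\theta_j((t_j-T_h)v_2,v_2)$ for all $v_2\in\operatorname{Ran}Q_N$.

Write $v\in\mathcal H$ as $v=v_1+v_2$ with $v_1=\Pi_Nv$. Since $D\ge0$, Young's inequality gives
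$$
(Dv,v)\le w_j(Dv_1,v_1)+\theta_j^{-1}(Dv_2,v_2).
$$
Adding $(T_hv,v)=(T_hv_1,v_1)+(T_hv_2,v_2)$, we find
$$
(Tv,v)\le((T_h+w_jD)v_1,v_1)+t_j\|v_2\|^2 . \tag{4.3}
$$

Let $X:=\operatorname{diag}(t_1,\dots,t_N)$ and $G:=((De_i,e_l))_{i,l\le N}$, and let $\nu_j$ be as in Lemma 3.4(a). Note that $\nu_j(w_j)\ge t_j$. If $v_1$ is orthogonal to the $j-1$ leading eigenvectors of $X+w_jG$, the right-hand side of (4.3) is therefore at most $\nu_j(w_j)\|v\|^2$. The min–max principle yields $\tau_j\le\nu_j(w_j)$, and so
$$
\mu_j-\lambda_j=\mu_j\lambda_j(\tau_j-t_j)\le\mu_j^2\big(\nu_j(w_j)-t_j\big).
$$
Set $\omega_j:=\mu_j^2$ for $j\in I$. For $M<j\le N$, set $\omega_j:=\mu_M^2$ and $w_j:=w_M$; the corresponding terms $\omega_j(\nu_j(w_j)-t_j)$ are nonnegative. Lemma 3.4(a) and $G_{jj}=t_j^2\rho_j^2$ now give (4.2). Finally, $N=K=n$ gives $\theta_M=\varepsilon$. ∎

**Remark 4.2 (Small gaps).** Suppose $t_{M+1}<t_M$. Taking $N=M$ and any $K$ with $t_{K+1}\le t_M/2$ gives
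$$
\theta_j\le2\varepsilon+\sum_{l=M+1}^K\frac{\rho_l^2}{\mu_l-\mu_j}.
$$
A small gap is thus compared only with squared residuals, as in the matrix bounds of [8]. For high-order methods, these can be far smaller than $\kappa^2\mu_M^2$. Inequality (4.3) is a form of the Schur complement argument, which was used in [9] to certify gaps.

**Theorem 4.3 (Lower bound for the sum of eigenvalues).** *Let $s:=\min\{\varepsilon\mu_M,\sum_{i\le M}\rho_i^2\}$. Then*
$$
\mathcal E_\lambda\ge\sum_{i\le M:\ \mu_i>\mu_{m-1}}\frac{\rho_i^2}{1+\varepsilon+s/(\mu_i-\mu_{m-1})}. \tag{4.4}
$$
*In particular, $\sum_{i\le M}\rho_i^2\le(1+\varepsilon)\mathcal E_\lambda$ if $m=1$.*

*Proof.* Let $X:=\operatorname{diag}(\mu_1,\dots,\mu_M)$ and $G:=((De_i,e_l))_{i,l\le M}$. The compression of $T$ to $\operatorname{Ran}\Pi_M$ has the matrix $X^{-1}+G$. By the min–max principle, $\lambda_j$ is at most the $j$-th smallest eigenvalue of $(X^{-1}+G)^{-1}$.

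We have $0\le X^{1/2}GX^{1/2}\le\varepsilon$, and $(1+x)^{-1}\le1-x/(1+\varepsilon)$ on $[0,\varepsilon]$. Hence
$$
(X^{-1}+G)^{-1}\le X-\frac{XGX}{1+\varepsilon}.
$$
The matrix $XGX$ has diagonal entries $\rho_i^2$. Its norm is at most $\kappa^2\mu_M^2$ and at most its trace, hence at most $s$. Lemma 3.4(b), applied to the perturbation $XGX/(1+\varepsilon)$, gives (4.4). ∎

**Corollary 4.4 (Two-sided bound).** *If $q=\sqrt\varepsilon<1$, then (1.2) holds.*

*Proof.* Let $N=K$ be the largest index with $(1-q)\mu_N<\mu_M$. Then $N\ge M$ and $t_{N+1}\le(1-q)t_M$, so $\theta_M\le\kappa^2/(qt_M)=q$. This gives the upper bound. If $\mu_i\ge\mu_{m-1}+q\mu_M$, the denominator in (4.4) is at most $1+q^2+q\le1/(1-q)$. ∎

When a gap is known, no smallness of $\kappa$ is needed. The next proof combines Lehmann's counting argument [10] with $D^2\le\kappa^2D$. For related trace estimates with strong residuals, see [17].

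**Theorem 4.5 (Upper bound for a separated cluster).** *If $\mu_M<\underline\lambda\le\lambda_{M+1}$, then*
$$
\mathcal E_\lambda\le\sum_{i=m}^M\Big(1+\frac{\kappa^2\mu_i}{1-\mu_i/\underline\lambda}\Big)\rho_i^2 . \tag{4.5}
$$

*Proof.* Put $z:=1/\underline\lambda$ and fix $l\in I$. On $\operatorname{span}\{e_l,\dots,e_M\}$, let $G$ be the compression of $D$ and let $X:=\operatorname{diag}(t_i-z)>0$. The compression of $T-z$ is $H:=X+G$. The off-diagonal block of $T-z$ is that of $D$, and $D^2\le\kappa^2D$. The compression of $(T-z)^2$ is therefore at most $H^2+\kappa^2G$.

Let $\sigma_l\ge\dots\ge\sigma_M>0$ be the eigenvalues of the pencil $(H^2+\kappa^2G,H)$. For $\sigma>\sigma_j$, the form of $(T-z)(T-z-\sigma)$ is negative definite on a space of dimension $M-j+1$. Thus $T$ has at least $M-j+1$ eigenvalues in $(z,z+\sigma)$. At most $M$ of its eigenvalues exceed $z$, so $\tau_j<z+\sigma$. It follows that $\tau_j\le z+\sigma_j$.

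Since $H^{-1}\le X^{-1}$, we have $\sum_j\sigma_j\le\operatorname{Tr}H+\kappa^2\operatorname{Tr}(X^{-1}G)$. Hence
$$
\sum_{j=l}^M(\tau_j-t_j)\le\sum_{i=l}^M\Big(1+\frac{\kappa^2}{t_i-z}\Big)t_i^2\rho_i^2 .
$$
Multiply by $\mu_m^2$ if $l=m$ and by $\mu_l^2-\mu_{l-1}^2$ if $l>m$. Summing over $l$ and using $\mu_j-\lambda_j\le\mu_j^2(\tau_j-t_j)$ gives (4.5). ∎

### 4.2 Density matrix error equivalence

We begin with efficiency. In the projector case with $\Lambda=\mu_M$, the first claim below is (1.3).

**Theorem 4.6 (Lower bound for the density matrix error).** *Let $\Lambda>0$, and suppose $f_{ih}=0$ whenever $\mu_i>\Lambda$. Then*
$$
\rho^2\le(1+\kappa^2\Lambda)\,\mathcal E_\gamma^2 . \tag{4.6}
$$
*If every $v\in V$ admits $v_h\in V_h$ with $\|v-v_h\|_a^2+\Lambda\|v-v_h\|^2\le C_\Lambda\|v\|_a^2$, then also*
$$
\rho^2\le2C_\Lambda\,\mathcal E_\gamma^2 . \tag{4.7}
$$

*Proof.* Let $Y:=A\gamma$, $Y_h:=\sum_i\mu_if_{ih}e_i\otimes e_i$, and $Z:=Y-Y_h$. These operators are self-adjoint and of finite rank, and
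$$
\gamma-\gamma_h=TY-T_hY_h=DY+T_hZ .
$$
The ranges of $D$ and $T_h$ are $a$-orthogonal, so
$$
\mathcal E_\gamma^2=\|D^{1/2}Y\|_2^2+\|T_h^{1/2}Z\|_2^2 . \tag{4.8}
$$
Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{e_i:\mu_i\le\Lambda\}$. Then $\Pi\le\Lambda T_h$. Because $Z$ is self-adjoint,
$$
\|Z\Pi\|_2=\|\Pi Z\|_2\le\Lambda^{1/2}\|T_h^{1/2}Z\|_2 . \tag{4.9}
$$
Consequently,
$$
\rho=\|D^{1/2}Y_h\Pi\|_2\le\|D^{1/2}Y\Pi\|_2+\|D^{1/2}Z\Pi\|_2\le\|D^{1/2}Y\|_2+\kappa\Lambda^{1/2}\|T_h^{1/2}Z\|_2 .
$$
The Cauchy–Schwarz inequality and (4.8) give (4.6).

For (4.7), note that $f_{ih}r_i=DY_he_i=(\gamma-\gamma_h)e_i-TZe_i$. Choose $v_h$ for $v=r_i$ and put $w:=r_i-v_h$. Since $P_hr_i=0$,
$$
\begin{aligned}
f_{ih}\rho_i^2=f_{ih}\,a(r_i,w)&=a((\gamma-\gamma_h)e_i,w)-(Ze_i,w)\\
&\le C_\Lambda^{1/2}\rho_i\big(\|(\gamma-\gamma_h)e_i\|_a^2+\Lambda^{-1}\|Ze_i\|^2\big)^{1/2}.
\end{aligned}
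$$
Divide by $\rho_i$ when it is nonzero, square, and sum over $\mu_i\le\Lambda$. Then use (4.8) and (4.9). ∎

**Theorem 4.7 (Gap-free upper bound for the density matrix error).** *Let $f:(0,\infty)\to[0,1]$ have Lipschitz constant $L$ and vanish on $[\Lambda,\infty)$, where $\kappa^2\Lambda\le1/8$. Let $f_k=f(\lambda_k)$ and $f_{ih}=f(\mu_i)$. Then*
$$
\mathcal E_\gamma^2\le\rho^2+\Big(14\kappa^2\Lambda+\Lambda L^2\min\{8\kappa^2\Lambda^2,\ 13R_\Lambda^2\}\Big)R_\Lambda^2 . \tag{4.10}
$$

*Proof.* Let $N$ be the number of $\mu_i\le2\Lambda$. By (2.2),
$$
\mathcal E_\gamma^2=\sum_{i\le N}\sum_k\lambda_k\big(f(\lambda_k)-f(\mu_i)\big)^2(e_i,u_k)^2+\sum_k\lambda_kf(\lambda_k)^2\|Q_Nu_k\|^2 .
$$
By (3.3) and Lemma 3.3, the terms of the double sum with $\lambda_k\le2\Lambda$ contribute at most
$$
2\Lambda L^2\sum_{i\le N}\sum_{\lambda_k\le2\Lambda}\alpha_{ik}\le2\Lambda L^2\min\{4\kappa^2\Lambda^2,\tfrac{25}4R_\Lambda^2\}R_\Lambda^2 .
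$$
A term with $\lambda_k>2\Lambda$ vanishes unless $\mu_i<\Lambda$. Since $(1-x)^{-2}\le1+6x$ on $[0,1/2]$, it then satisfies
$$
f(\mu_i)^2\frac{\lambda_k\alpha_{ik}}{(\lambda_k-\mu_i)^2}\le f(\mu_i)^2\alpha_{ik}\Big(\frac1{\lambda_k}+\frac{6\Lambda}{\lambda_k^2}\Big).
$$
By (3.3), these terms sum to at most $\rho^2+6\kappa^2\Lambda R_\Lambda^2$.

Only $\lambda_k<\Lambda$ contributes to the last sum. There $\tau_k-t_{N+1}\ge\tau_k/2$, and (3.2) gives $\|Q_Nu_k\|\le2\kappa\lambda_k\|D^{1/2}u_k\|$. The last sum is thus at most $4\kappa^2\Lambda\beta(\Lambda)^2\le8\kappa^2\Lambda R_\Lambda^2$. ∎

For fixed $f$, Theorems 4.6 and 4.7 show that $\mathcal E_\gamma^2=\rho^2+O(\kappa^2R_\Lambda^2)$, with a constant independent of the operator.

**Theorem 4.8 (Upper bounds for spectral projectors).** *In the projector case, let Assumption 2.2 hold. Then*
$$
\mathcal E_\gamma^2+\mathcal E_\lambda\le2\sum_{i\in I}c_i^2\rho_i^2,\qquad \mathcal E_\gamma^2\le\sum_{i\in I}(1+\varepsilon c_i+2\varepsilon c_i^2)\rho_i^2 . \tag{4.11}
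$$
*If moreover $\varepsilon\le1/8$, then*
$$
\mathcal E_\gamma^2\le\sum_{i\in I}\Big(1+10\varepsilon+\frac{19\mu_MR_{\mu_M}^2}{g_i^2}\Big)\rho_i^2 . \tag{4.12}
$$

*Proof.* By (2.2), $\mathcal E_\gamma^2=S_1+S_2$, where
$$
S_1:=\sum_{i\in I,\,k\notin I}\lambda_k(e_i,u_k)^2,\qquad S_2:=\sum_{k\in I}\lambda_k\Big(1-\sum_{i\in I}(e_i,u_k)^2\Big).
$$
Since $\sum_k\lambda_k(e_i,u_k)^2=\mu_i$, we have $S_1-S_2=\mathcal E_\lambda$; compare [3, Lemma 3.1] and the proof of [5, Theorem 2.2]. For $k\notin I$ we have $\lambda_k/|\lambda_k-\mu_i|\le c_i$. Thus (3.3) gives $S_1\le\sum_{i\in I}c_i^2\rho_i^2$, which is the first claim.

Next, $S_2\le\mu_M\sum_{i\in I,k\notin I}(e_i,u_k)^2$. Using the first identity in (3.3), we obtain
$$
\mathcal E_\gamma^2-\rho^2\le\sum_{i\in I,\,k\notin I}\alpha_{ik}\phi_i(\lambda_k),
$$
where
$$
\phi_i(\lambda):=\frac{\lambda+\mu_M}{(\lambda-\mu_i)^2}-\frac1\lambda=\frac{\mu_M+\mu_i}{(\lambda-\mu_i)^2}+\frac{\mu_i}{\lambda(\lambda-\mu_i)} .
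$$
For $k\notin I$, we have $\phi_i(\lambda_k)\le\mu_M(2c_i^2+c_i)/\lambda_k^2$. The second claim follows from (3.3).

For (4.12), use $\phi_i(\lambda_k)\le10\mu_M/\lambda_k^2$ when $\lambda_k>2\mu_M$, and $\phi_i(\lambda_k)\le3\mu_M/g_i^2$ for the other $k\notin I$. Then apply (3.3) and Lemma 3.3 with $\Lambda=\mu_M$. ∎

Inequalities (4.5) and (4.11) imply (1.4). The first bound in (4.11) does not involve $\kappa$. It removes both the non-orthogonality assumption and the quartic term from Case I of [3]. In (4.12), the inverse gap multiplies only a term of fourth order in the residuals, as in the matrix estimates of [16].

### 4.3 Sharpness

**Theorem 4.9 (Optimality).** *Fix $\kappa>0$ and $0<\mu_1<\dots<\mu_n$ in (i) and (ii). In the class of all pairs $(A,V_h)$ of Section 2, the following statements hold.*

*(i) Fix $\rho_{N+1},\dots,\rho_K$ with $\sum_{l=N+1}^Kt_l^2\rho_l^2<\kappa^2$ and $\theta_M<1$. None of the weights $1/(1-\theta_i)$, $i\in I$, in the first sum of (4.2) can be decreased.*

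*(ii) If $M\le N\le n$ and $t_M-t_{N+1}<\kappa^2$, it can happen that $\rho_1=\dots=\rho_N=0$ and $\mathcal E_\lambda>0$. In particular, if $\varepsilon>1$, all residuals can vanish while $\mathcal E_\lambda>0$.*

*(iii) For every $\varepsilon>0$, the factor $1+\varepsilon$ is optimal in (1.3) and in the case $m=1$ of Theorem 4.3.*

*(iv) For $c_h>1$ and $0<\varepsilon<1-1/c_h$, both factors in (1.4) are optimal.*

*Proof.* Take $\mathcal H=\mathbb R^{n+1}$, $V_h=\mathbb R^n\times\{0\}$, and
$$
T=\operatorname{diag}(t_1,\dots,t_n,0)+v\otimes v,\qquad \|v\|=\kappa,\quad v_{n+1}\ne0 .
$$
The Schur complement of the last diagonal entry is $\operatorname{diag}(t_1,\dots,t_n)$. Hence $T>0$, and the leading $n\times n$ block of $A=T^{-1}$ is $\operatorname{diag}(\mu_1,\dots,\mu_n)$. It follows that $D=v\otimes v$ and $\rho_i=\mu_i|v_i|$, and (2.1) holds.

We may also use vectors with $v_{n+1}=0$ as limits, by moving an arbitrarily small part of the last nonzero component to position $n+1$. Indeed, $\mathcal E_\lambda$ is continuous in $v$, and so is $\mathcal E_\gamma^2=\mathcal E_\lambda+2S_2$ when the cluster is isolated. Components not specified below are zero.

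(i) For small $x>0$, take
$$
v_i^2=x,\qquad v_l^2=t_l^2\rho_l^2\quad(N<l\le K),\qquad v_{K+1}^2=\kappa^2-x-\sum_{l=N+1}^Kv_l^2 .
$$
At $x=0$, we have $\sum_{l>N}v_l^2/(t_j-t_l)=\theta_j$ for $j\in I$. As $\theta_M<1$, the block of $T$ with indices above $N$ has its spectrum below $t_M$. For small $x$, therefore, $\tau_j=t_j$ for $j\le M$ with $j\ne i$, while $\tau_i\to t_i$ solves
$$
\frac x{\tau_i-t_i}+\sum_{l>N}\frac{v_l^2}{\tau_i-t_l}=1 .
$$
Thus $\mathcal E_\lambda/\rho_i^2\to1/(1-\theta_i)$ as $x\to0$. All other residuals with index at most $N$ vanish.

(ii) Take $v_{N+1}=\kappa$. Then $T$ has the eigenvalues $t_1,\dots,t_N$ and $t_{N+1}+\kappa^2>t_M$, so $\tau_M>t_M$. The last claim is the case $N=n$.

(iii) Take $n=m=M=1$, $t_1=1$, and $v_1^2=\varepsilon$. Then $\rho^2=\varepsilon$ and $\mathcal E_\gamma^2=\mathcal E_\lambda=\varepsilon/(1+\varepsilon)$.

(iv) Take $n=2$, $m=M=1$, $t_1=1$, $t_2=1-1/c_h-\varepsilon$, $v_1^2=x$, and $v_2^2=\varepsilon-x$. Since $\tau_1>1$, the trace gives $\tau_2<1-1/c_h$. Hence $\underline\lambda=(1-1/c_h)^{-1}$ is admissible and yields the prescribed $c_h$. We have $\rho^2=x$, and (i) gives $\mathcal E_\lambda/x\to1+\varepsilon c_h$. The angle between $u_1$ and $e_1$ has tangent
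$$
\frac{\sqrt{x(\varepsilon-x)}}{\tau_1-t_2-\varepsilon+x}\sim c_h\sqrt{\varepsilon x}.
$$
Thus $S_2/x\to\varepsilon c_h^2$, and $\mathcal E_\gamma^2/x\to1+\varepsilon c_h+2\varepsilon c_h^2$. ∎

## 5 Guaranteed and computable *a posteriori* error estimates

Every upper bound of Section 4 is nondecreasing in each $\rho_i$. It remains valid when the $\rho_i$ are replaced by computable numbers $\eta_i\ge\rho_i$, provided that $\theta_M<1$ is checked with these numbers. We now give $\eta_i$ and $\kappa$ in two settings.

### 5.1 Finite element discretization of the Laplace operator

Let $A$ be the Dirichlet Laplacian on a bounded Lipschitz polytope $\Omega\subset\mathbb R^d$, $d=2,3$. Let $V_h$ be the conforming Lagrange space of degree $p$ on a shape-regular simplicial mesh of maximal diameter $h$. The patchwise equilibrated flux $\boldsymbol\sigma_i$ of [3, Definition 5.1] satisfies
$$
\rho_i\le\eta_i:=\|\nabla e_i+\boldsymbol\sigma_i\|\le C_{\rm eq}\rho_i, \tag{5.1}
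$$
where $C_{\rm eq}$ depends only on $d$ and the shape regularity. This is [3, Theorem 5.2], which builds on [2].

For $\kappa$ we use the construction of Liu and Oishi [13], which needs no regularity constant. Let $\kappa_0$ be the smallest number such that every piecewise constant $g$ admits a Raviart–Thomas field $\boldsymbol\sigma$ with
$$
\nabla\cdot\boldsymbol\sigma=g,\qquad\|\nabla T_hg+\boldsymbol\sigma\|\le\kappa_0\|g\| .
$$
It is computed from a matrix eigenvalue problem. Then
$$
\kappa^2:=\kappa_0^2+h^2/\pi^2 \tag{5.2}
$$
is admissible. Indeed, let $P_hv=0$ and let $g$ be the elementwise mean of $v$. Then
$$
\|g\|^2=(g,v)=-(\nabla T_hg+\boldsymbol\sigma,\nabla v)\le\kappa_0\|g\|\|\nabla v\| .
$$
The Poincaré inequality on convex elements gives $\|v-g\|\le(h/\pi)\|\nabla v\|$, and (2.1) follows from $\|v\|^2=\|g\|^2+\|v-g\|^2$.

**Theorem 5.1 (Guaranteed and index-robust finite element bounds).** *Under their respective hypotheses, the upper bounds of Section 4 hold with the quantities (5.1) and (5.2). In the projector case, for all $1\le m\le M\le n$,*
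$$
\sum_{i=m}^M\eta_i^2\le C_{\rm eq}^2\min\{1+\varepsilon,\ C(1+h^2\mu_M)\}\,\mathcal E_\gamma^2, \tag{5.3}
$$
*where $C$ depends only on $d$ and the shape regularity. For fixed $p$ and quasi-uniform meshes, the factor in (5.3) is bounded independently of $h$, $m$, and $M$.*

*If $m=1$, $q=\sqrt\varepsilon<1$, and $N$ is the largest index with $(1-q)\mu_N<\mu_M$, then*
$$
\sum_{j=1}^M(\mu_j-\lambda_j)\le\frac1{1-q}\sum_{i=1}^N\eta_i^2\le\frac{C_{\rm eq}^2}{(1-q)^2}\sum_{j=1}^N(\mu_j-\lambda_j). \tag{5.4}
$$

*Proof.* The first claim follows by monotonicity. The piecewise affine Scott–Zhang interpolant $v_h\in H_0^1(\Omega)$ of $v\in H_0^1(\Omega)$ satisfies [18]
$$
\|\nabla(v-v_h)\|+h^{-1}\|v-v_h\|\le C\|\nabla v\| .
$$
Hence Theorem 4.6 applies with $\Lambda=\mu_M$ and $C_\Lambda=C(1+h^2\mu_M)$, and (5.1) gives (5.3). For fixed $p$ and quasi-uniform meshes, the inverse inequality bounds $h^2\mu_n$.

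Finally, (5.4) follows from Corollary 4.4, (5.1), and Theorem 4.3 for the cluster $\{1,\dots,N\}$, because $1+\kappa^2\mu_N\le1+q^2/(1-q)\le1/(1-q)$. ∎

The next result measures the range of indices gained by removing the gap.

**Proposition 5.2 (Large clusters).** *Let $\Omega$ be convex, let $p=1$, and let the meshes be quasi-uniform with $h\to0$. Take $\kappa=C_0h$, which is admissible for a suitable $C_0$ by $H^2$ regularity.*

*(a) There is $C$ such that $\mu_M\ge\lambda_{M+1}$ whenever $Cn^{2/3}\log n\le M\le n$. Assumption 2.2 thus fails for all these $M$.*

*(b) If $m=1$, $M\to\infty$, and $M/n\to0$, then the ratio of the upper and lower bounds in (1.2) tends to $1$.*

*Proof.* For $g\in V_h$, let $b$ be the product of $g$ with the interior bubble function on each element. Since $T_hg$ is elementwise affine, $a(T_hg,b)=0$. By scaling, $a(Dg,b)=(g,b)\ge c\|g\|^2$ and $\|b\|_a\le Ch^{-1}\|g\|$. Hence $(Dg,g)\ge ch^2\|g\|^2$ on $V_h$. Lemma 3.1 and the min–max principle give
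$$
ch^2\mu_j^2\le\rho_j^2\le C_0^2h^2\mu_j^2,\qquad\tau_j\ge t_j+ch^2,\qquad\mu_j-\lambda_j\ge ch^2\lambda_j^2 . \tag{5.5}
$$
We also use $n\simeq h^{-d}$ and Weyl's law with Courant's remainder [4]:
$$
\#\{k:\lambda_k\le\lambda\}=C_\Omega\lambda^{d/2}+O(\lambda^{(d-1)/2}\log\lambda).
$$

(a) Weyl's law implies $\lambda_M\simeq M^{2/d}$ and $\lambda_{M+1}-\lambda_M\le CM^{1/d}\log M$ for $M\ge2$. By (5.5), $\mu_M-\lambda_M\ge cn^{-2/d}M^{4/d}$. This exceeds the gap when $M\ge Cn^{2/3}(\log n)^{d/3}$, and $d\le3$.

(b) We have $\kappa^2\lambda_M\to0$. By (3.1), $\mu_M/\lambda_M\to1$ and $q\to0$. With $N$ as in (5.4), $\lambda_M\le\lambda_N\le\mu_N\le\mu_M/(1-q)$, so Weyl's law gives $N/M\to1$. By (5.5),
$$
\sum_{i=M+1}^N\rho_i^2=o(Mh^2\lambda_M^2),\qquad\sum_{i=1}^M\rho_i^2\ge cMh^2\lambda_M^2 .
$$
The claim follows. ∎

### 5.2 Planewave discretization of a Schrödinger operator

Let $A=-\Delta+W$ on a flat torus, with $1\le W\le W_+$. Let $V_h$ consist of the real trigonometric polynomials whose wavevectors satisfy $|\mathbf k|^2\le E_c$. Explicit projection constants for spectral discretizations are also given in [12].

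**Theorem 5.3 (Guaranteed planewave bounds).** *Under their respective hypotheses, the upper bounds of Section 4 hold with*
$$
\kappa^2:=\frac1{E_c+1}\Big(1+\frac{(W_+-1)^2}{4\mu_1^2}\Big),\qquad\eta_i:=\|(1-\Delta)^{-1/2}(A-\mu_i)e_i\| .
$$
*In the projector case, for every cluster and every size of the torus,*
$$
\sum_{i=m}^M\eta_i^2\le\frac{E_c+W_+}{E_c+1}\,(1+\varepsilon)\,\mathcal E_\gamma^2 . \tag{5.6}
$$

*Proof.* Let $P_hv=0$, and write $v=v_1+v_2$, where $v_1$ is the $L^2$ projection of $v$ onto $V_h$. From $a(v,v_1)=0$ we get
$$
\mu_1\|v_1\|^2\le a(v_1,v_1)=-\big((W-\tfrac{W_++1}2)v_2,v_1\big)\le\tfrac{W_+-1}2\|v_1\|\|v_2\| .
$$
Together with $\|v\|_a^2\ge(E_c+1)\|v_2\|^2$, this proves (2.1).

The function $z_i:=(A-\mu_i)e_i$ is $L^2$-orthogonal to $V_h$, and $\rho_i^2=(A^{-1}z_i,z_i)$. Since $(W_+-\Delta)^{-1}\le A^{-1}\le(1-\Delta)^{-1}$,
$$
\frac{E_c+1}{E_c+W_+}\,\eta_i^2\le\rho_i^2\le\eta_i^2 .
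$$
The upper bounds follow by monotonicity, and (5.6) follows from (1.3). ∎

For a fixed cluster, the factor in (5.6) tends to $1$ as $E_c\to\infty$. The corresponding leading factor in [3, Theorem 5.10] is $(\sup W)\max\{(\mu_M/\lambda_1-1)^2,1\}$.

## 6 Conclusion

The weak residuals are, up to scaling, the diagonal entries of the positive operator $T-T_h$, whose norm is at most $\kappa^2$. This structure yields guaranteed bounds without a spectral gap for resolved eigenvalue sums and for density matrices with Lipschitz occupations. It also yields an efficiency estimate with a sharp constant. The gap-free upper bounds use residuals beyond the target cluster, and Theorem 4.9(ii) shows that this cannot be avoided for eigenvalue sums. The upper bounds for spectral projectors still require a gap.

## Appendix: Proof of Lemma 3.4

(a) Let $F_l(s):=\sum_{j=l}^N\nu_j(s)$. By Ky Fan's principle, $F_l(s)$ is the minimum of $\operatorname{Tr}(\Pi(X+sG))$ over orthogonal projectors $\Pi$ of rank $N-l+1$. It is therefore concave in $s$. The projector onto the coordinates $l,\dots,N$ shows that $F_l(s)\le F_l(0)+s\sum_{j\ge l}G_{jj}$. By concavity,
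$$
F_l(s')-F_l(s)\le(s'-s)\sum_{j\ge l}G_{jj}\qquad(0\le s\le s').
$$
Telescoping gives, for $m\le l\le N$,
$$
\sum_{j=l}^N\big(\nu_j(w_j)-x_j\big)=F_l(w_l)-F_l(0)+\sum_{k=l+1}^N\big(F_k(w_k)-F_k(w_{k-1})\big)\le\sum_{j=l}^Nw_jG_{jj}.
$$
Multiply by $\omega_l-\omega_{l-1}\ge0$, with $\omega_{m-1}:=0$, and sum over $l$.

(b) For $m=1$, the claim is the trace identity. Let $m>1$. Let $\Pi$ project onto eigenvectors of $X-G$ associated with $y_1,\dots,y_{m-1}$, and put $\Pi':=1-\Pi$ and $\delta_i:=x_i-x_{m-1}$. Since $\operatorname{Tr}\Pi=m-1$,
$$
\begin{aligned}
\sum_{j\ge m}(x_j-y_j)&=\operatorname{Tr}(\Pi X)-\sum_{j<m}x_j+\operatorname{Tr}(\Pi'G\Pi')\\
&=\sum_{i\ge m}\delta_i\Pi_{ii}+\sum_{i<m}|\delta_i|(1-\Pi_{ii})+\operatorname{Tr}(\Pi'G\Pi')\\
&\ge\sum_{i\ge m}\big(\delta_i\Pi_{ii}+(\Pi'G\Pi')_{ii}\big).
\end{aligned}
$$
The triangle inequality for the seminorm defined by $G$ gives $G_{ii}^{1/2}\le(\Pi'G\Pi')_{ii}^{1/2}+(s\Pi_{ii})^{1/2}$. If $\delta_i>0$, the Cauchy–Schwarz inequality yields
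$$
G_{ii}\le(1+s/\delta_i)\big((\Pi'G\Pi')_{ii}+\delta_i\Pi_{ii}\big),
$$
which proves the claim. ∎
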